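# A cube-root accuracy limit for a smoothing method for generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A jointly convex generalized Nash equilibrium problem can be rewritten as a program with complementarity constraints by means of the Nikaido-Isoda function with a regularization parameter $\alpha$. Lai, Hou and Wen smooth this program with a parameter $\epsilon$, give conditions for M-stationarity of limit points, and ask whether the game structure yields more. In this paper, we determine how far from equilibrium the KKT points and local minimizers of the smoothed programs can be. We consider smooth games with a compact strategy set, a Slater point, and a Nikaido-Isoda function that is convex in its first argument. For normalized data, $m\ge40$ constraints and $m\epsilon\le1/8$, the worst-case equilibrium gap under the best choice of $\alpha$ has exact order $(m\epsilon)^{1/3}$. The lower bound comes from a bilinear zero-sum game in three variables, which depends on $m$ and $\epsilon$ but not on $\alpha$. After the constraints are rescaled, it extends to a general class of smoothing functions. As $\epsilon_k\to0$, convergence to equilibria is guaranteed on our class of games if and only if $\alpha_k\to0$ and $\epsilon_k/\alpha_k\to0$. Finally, for bilinear zero-sum games on the product of a fixed polytope and an interval, with $\alpha=0$ allowed, the best worst-case gap is either $O(\epsilon)$ or of exact order $\epsilon^{1/3}$.

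**Keywords:** generalized Nash equilibrium problem; normalized Nash equilibrium; Nikaido-Isoda function; smoothing method; lower bound

## 1 Introduction

We study the generalized Nash equilibrium problem with jointly convex constraints (GNEP). There are $N$ players. Player $\nu$ chooses a block $x^\nu$ of a vector $x=(x^\nu,x^{-\nu})\in\Re^n$ and faces the problem

$$\min_{x^\nu}\ \theta^\nu(x^\nu,x^{-\nu})\quad\text{s.t. }(x^\nu,x^{-\nu})\in X,$$

where the common strategy set is

$$X=\{x\in\Re^n\mid g_i(x)\le0,\ i=1,\dots,m\}.$$

A generalized Nash equilibrium is a point at which all $N$ problems are solved simultaneously.

The model goes back to Debreu [1] and Rosen [2]. One way to solve it is to minimize a gap function built from the Nikaido-Isoda (NI) function [3]. A proximal term with a parameter $\alpha>0$ makes the gap function differentiable [4, 5]. Lai, Hou and Wen [6] write this minimization as a mathematical program with complementarity constraints (MPCC). In the manner of [7, 8], they then replace each complementarity condition by the hyperbola $ab=\epsilon/4$, $a,b>0$. For fixed $\alpha$ and $\epsilon\to0$, they show that a limit of Karush-Kuhn-Tucker (KKT) points is C-stationary if the MPCC linear independence constraint qualification holds there. It is M-stationary if the KKT points also satisfy a weak second-order necessary condition. They close by asking whether the structure of the GNEP permits stronger conclusions.

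The conclusion one would like is that the computed points are nearly equilibria. For merely monotone problems, a regularized gap function can have stationary points that are not solutions. The established remedy is to decrease $\alpha$. It was developed by Zhu and Marcotte [9] for variational inequalities, by Bigi, Castellani and Pappalardo [10] for equilibrium problems, and by Panicucci, Pappalardo and Passacantando [11] for the GNEP. Recently Latafat, Tatarenko and Bemporad [12] obtained convergence by correcting the regularized best response instead. These methods do not smooth the inner problem. Barrier smoothing of an inner problem has been studied in bilevel optimization, where error bounds for function values are known, as is convergence of gradients at points of strict complementarity [13, 14]. To our knowledge, none of these results determines the equilibrium gap at local solutions when both parameters vary.

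In this paper, we determine that gap up to constant factors for games with a compact strategy set, a Slater point and an NI function that is convex in its first argument. The unregularized gap function of such a game is convex, so every spurious local minimizer is created by the method. For normalized data, $m\ge40$ and $m\epsilon\le1/8$, the worst-case gap has order

$$\alpha+\sqrt{m\epsilon/\alpha}$$

as long as this quantity is at most one. No choice of $\alpha$ guarantees a better order than $(m\epsilon)^{1/3}$. This remains true if $\alpha$ is tuned to the game, if KKT points are replaced by local minimizers, and if the hyperbola is replaced by any smoothing curve of the same size in the sense of Definition 3.1. Global minimizers, in contrast, achieve $O(m\epsilon)$.

The construction uses two familiar ideas. A payoff evaluated at a softened maximizer can behave worse than the corresponding soft maximum, as is known for the Boltzmann operator in reinforcement learning [15]. Also, many inactive constraints can together displace a central path [16].

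Section 2 contains the assumptions. Section 3 proves the two bounds and characterizes the convergent parameter sequences. Section 4 treats bilinear zero-sum games on a fixed polytope times an interval, and shows that one capacity constraint can already force the cube root. Section 5 contains some remarks.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $\mathbf 1$ for the vector of ones. The slack of the $i$th constraint is $s_i(y):=-g_i(y)$, and $B(y):=-\sum_i\log s_i(y)$ is the logarithmic barrier.

## 2 Preliminaries

The NI function, its regularization and the equilibrium gap are

$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta^\nu(x)-\theta^\nu(y^\nu,x^{-\nu})\big],$$

$$\Psi_\alpha(x,y):=\Psi(x,y)-\frac\alpha2\|x-y\|^2,\qquad V(x):=\max_{y\in X}\Psi(x,y).$$

The following assumption is in force throughout.

**Assumption 2.1**

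(i) The functions $\theta^\nu$ and $g_i$ are twice continuously differentiable. Each $\theta^\nu$ is convex in $x^\nu$, and each $g_i$ is convex.

(ii) The set $X$ is compact with diameter at most $D$, and it contains a point at which all $g_i$ are negative.

(iii) For every $y\in X$, the function $\Psi(\cdot,y)$ is convex on $X$.

We denote by $L$ an upper bound for $\|\nabla^2_{xy}\Psi\|$ on $X\times X$. Part (i) is the setting of [6]. Part (iii) holds for every two-player zero-sum game $\theta^1=-\theta^2=\theta$ satisfying (i), since then

$$\Psi(x,y)=\theta(x^1,y^2)-\theta(y^1,x^2).\tag{2.1}$$

Further examples, including Cournot games, are given in [12]. We call a zero-sum game *bilinear* if $\theta$ is affine in each player's variables.

**Definition 2.1** A point $x^*\in X$ is a normalized Nash equilibrium if $V(x^*)=0$.

The function $V$ is continuous and nonnegative on $X$, and a normalized Nash equilibrium exists [2]. The value $V(x)$ bounds the gain of any player from a feasible unilateral deviation. It depends on neither parameter of the method.

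## 3 Problem reformulation and the accuracy of the smoothing method

For $\alpha>0$ and a set $\Gamma\subset\Re^2_+$, consider the problem

$$\begin{aligned}\min_{x,y,\lambda}\ &\Psi_\alpha(x,y)\\ \text{s.t. }&\nabla_y\Psi_\alpha(x,y)=\sum_{i=1}^m\lambda_i\nabla g_i(y),\qquad g(x)\le0,\\ &(s_i(y),\lambda_i)\in\Gamma,\quad i=1,\dots,m.\end{aligned}\tag{3.1}$$

When $\Gamma$ is the union of the two nonnegative half-axes, this is the MPCC of [6]. The smoothed problem of [6] uses the equations $s_i+\lambda_i-\sqrt{(s_i-\lambda_i)^2+\epsilon}=0$. They describe the hyperbola

$$\Gamma_\mu:=\{(s,\lambda)\mid s>0,\ s\lambda=\mu\},\qquad\mu=\epsilon/4.$$

We use $\mu$ in place of $\epsilon$ from now on. The lower bound applies to a larger class of curves.

**Definition 3.1** Let $\psi$ be a closed convex nonincreasing function with $(0,\infty)\subseteq\operatorname{dom}\psi\subseteq[0,\infty)$. The set $\Gamma=\{(s,\lambda)\mid-\lambda\in\partial\psi(s)\}$ is a *smoothing curve of size $\mu$* if

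$$\mu=\sup\{s\lambda\mid(s,\lambda)\in\Gamma\}\in(0,\infty).$$

Such a curve lies in $\Re^2_+$, and any two of its points with $s<s'$ satisfy $\lambda\ge\lambda'$. The hyperbola corresponds to $\psi=-\mu\log$. The neural network smoothing $e^{-s/\tau}+e^{-\lambda/\tau}=1$ of [17] is another example.

We first eliminate $y$ and $\lambda$.

**Proposition 3.1** *Let $\Gamma$ be a smoothing curve of size $\mu$. Suppose that $g$ is affine or that $\Gamma=\Gamma_\mu$.*

(i) *For each $x\in X$ there is exactly one $y=y(x)$ such that $(x,y,\lambda)$ is feasible for (3.1) for some $\lambda$. The function*
$$W(x):=\Psi_\alpha(x,y(x))$$
*is continuous, and each of its local minimizers on $X$ yields a local minimizer of (3.1).*

(ii) *If $(x,y,\lambda)$ is feasible and $v\in X$, then*
$$\Psi_\alpha(x,v)-W(x)\le\sum_i\lambda_i\big(s_i(y)-s_i(v)\big).\tag{3.2}$$
*In particular,*
$$V(x)\le W(x)+m\mu+\tfrac12\alpha D^2.\tag{3.3}$$

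(iii) *Let $\Gamma=\Gamma_\mu$. Then $W$ is continuously differentiable. With $y=y(x)$,*
$$\nabla W(x)=\nabla_x\Psi_\alpha(x,y)+\big(\nabla^2_{xy}\Psi(x,y)+\alpha I\big)u,\tag{3.4}$$
*where $u=\mu H^{-1}\nabla B(y)$ and $H=-\nabla^2_{yy}\Psi(x,y)+\alpha I+\mu\nabla^2B(y)$. Moreover,*
$$\alpha\|u\|^2\le m\mu/4.\tag{3.5}$$
*The $x$-part of every KKT point of (3.1) is stationary for $W$, that is, $\langle\nabla W(x),v-x\rangle\ge0$ for all $v\in X$.*

*Proof* (i) By the Slater condition, the constraints on $(y,\lambda)$ are the optimality conditions for maximizing $\Psi_\alpha(x,\cdot)-\sum_i\psi(s_i(\cdot))$. This function is strongly concave and upper semicontinuous. Its maximizer therefore exists, is unique, and depends continuously on $x$. The objective of (3.1) equals $W(x)$ at every feasible point, which gives the last assertion.

(ii) By concavity in $y$, the left side of (3.2) is at most $\sum_i\lambda_i\langle\nabla g_i(y),v-y\rangle$. Convexity of $g_i$ gives (3.2). Each summand in (3.2) is at most $\mu$, and (3.3) follows.

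(iii) Here $y(x)$ solves $\nabla_y\Psi_\alpha(x,y)=\mu\nabla B(y)$, and $H$ is positive definite. The implicit function theorem and the chain rule give (3.4). Put $h_i=\langle\nabla g_i(y),u\rangle/s_i(y)$. Then $\langle\nabla B(y),u\rangle=\sum_ih_i$ and $\langle u,\nabla^2B(y)u\rangle\ge\sum_ih_i^2$. Multiplying $Hu=\mu\nabla B(y)$ by $u$, we obtain

$$\alpha\|u\|^2\le\mu\sum_i(h_i-h_i^2)\le m\mu/4.$$

Finally, the equality constraints hold identically along the differentiable map $x\mapsto(x,y(x),\lambda(x))$, where $\lambda_i(x)=\mu/s_i(y(x))$. Multiplying the KKT equation by the transposed Jacobian of this map shows that $-\nabla W(x)$ is a nonnegative combination of the active gradients $\nabla g_i(x)$. Stationarity follows from the convexity of the $g_i$. □

For $\Gamma=\Gamma_\mu$, nonsingularity of $H$ makes the Jacobian of the equality constraints with respect to $(y,\lambda)$ nonsingular. Hence (3.1) satisfies the linear independence constraint qualification (LICQ) whenever $g$ does at $x$. For polynomial data satisfying the LICQ, the local minimizers in Proposition 3.1(i) are thus KKT points at which the second-order condition of [6] holds.

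We also note that $W\le V=0$ at a normalized Nash equilibrium. By (3.3), every *global* minimizer of $W$ has $V\le m\mu+\alpha D^2/2$. The next example will show that local minimizers behave differently.

**Example 3.1** Let $m\ge40$, $J=m-6$, $0<\delta\le1/64$ and $\kappa>0$. Fix distinct numbers $r_1,\dots,r_J\in(2,3)$. In the game $G(m,\delta,\kappa)$, player 1 controls $(\xi,\eta)$, player 2 controls $\zeta$, and

$$\theta^1=-\theta^2=(1-\zeta)(\delta+\xi)+\tfrac14\delta\eta.$$

The strategy set is given by the six bounds

$$0\le\xi\le1,\qquad0\le\eta\le1,\qquad0\le\zeta\le3,$$

with slacks $\xi$, $1-\xi$, and so on, and by $J$ shared constraints with slacks $\kappa\sigma_j$, where

$$\sigma_j(\xi,\zeta):=\xi+2\delta(r_j^2+4-2r_j\zeta)\ge0,\qquad j=1,\dots,J.$$

The line $\sigma_j=0$ is tangent to the parabola $\xi=2\delta(\zeta^2-4)$ at $\zeta=r_j$, where $0<\xi<1$. Thus $X=P\times[0,1]$, where $P$ is a polygon in the $(\xi,\zeta)$-plane with $J+4$ edges that contains $[0,1]\times[0,2]$. No constraint is redundant, and the LICQ holds everywhere on $X$. Assumption 2.1 holds with $D=4$ and $L=1$.

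Writing $y=(\xi',\eta',\zeta')$, we get from (2.1)

$$\Psi(x,y)=(1-\zeta')(\delta+\xi)-(1-\zeta)(\delta+\xi')+\tfrac14\delta(\eta-\eta').$$

Hence $\Psi(0,y)\le0$ on $X$, and

$$V(x)\ge\Psi(x,0)=\xi+\delta\zeta+\tfrac14\delta\eta.\tag{3.6}$$

The origin is therefore the unique normalized Nash equilibrium. Both $\Psi_\alpha$ and the constraints separate, so

$$W(x)=W_1(\xi,\zeta)+W_2(\eta),$$

and (3.2) applies to each part.

The variable $\eta$ deals with large $\alpha$. It exploits the known defect of a fixed regularization parameter.

**Lemma 3.1** *Consider $\Psi(\eta,\eta')=\beta(\eta-\eta')$ on $[0,1]$, with any smoothing curve. If $\alpha\ge4\beta>0$, then $\eta=1$ is a local minimizer of the corresponding function $W$.*

*Proof* Put $t=\eta-\beta/\alpha$. The response $\eta'=p(t)$ is the proximal point at $t$ of the function $v\mapsto(\psi(v)+\psi(1-v))/\alpha$, and

$$W(\eta)=\frac{\beta^2}{2\alpha}-\frac\alpha2\big(t-p(t)\big)^2.$$

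By symmetry $p(1/2)=1/2$. Since $p$ is nonexpansive, $t-p(t)$ is nonnegative and nondecreasing for $t\ge1/2$. Thus $W$ is nonincreasing on $[3/4,1]$. □

The main step concerns small $\alpha$. Near $\zeta=1$, player 1 is almost indifferent to $\xi$, and the shared constraints push the response away from $\xi'=0$. This lowers $W_1$ by an amount of order $J\mu$. The reduction is lost as $\zeta$ decreases, so $W_1$ has to rise on the way to the equilibrium.

**Lemma 3.2** *Let $\Gamma$ be a smoothing curve of size $\mu$. Choose $(s_*,\lambda_*)\in\Gamma$ with $s_*\lambda_*\ge3\mu/4$, and put $\kappa=s_*/(64\delta)$ in Example 3.1. If*

$$J\mu\le4\delta,\qquad\alpha\le\delta,\qquad\alpha\le2^{-14}J\mu/\delta^2,$$

*then $W_1$ has a local minimizer on $P$ with $\zeta>1/2$.*

*Proof* Set

$$t=\frac{J\mu}{32\delta}\le\frac18,\qquad\zeta_1=1-\frac t4,\qquad\zeta_2=1-4t,\qquad Q(\zeta)=\delta\zeta-\frac\alpha2\zeta^2.$$

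Then $1/2\le\zeta_2<\zeta_1<1$. For all $(\xi',\zeta')\in P$ we have

$$16\delta<\sigma_j(0,0)<26\delta,\qquad\sigma_j(\xi',\zeta')\le\sigma_j(0,0)+\xi'.\tag{3.7}$$

Let $\lambda_1,\dots,\lambda_J$ denote the multipliers of the shared constraints.

First, we bound $W_1(0,\zeta_1)$ from above. Let $(\xi',\zeta')$ be the response to $(0,\zeta_1)$. Let $\lambda^-$ and $\lambda^+$ be the multipliers of $\xi'\ge0$ and $\xi'\le1$. The $\xi'$-component of the equation in (3.1) reads

$$\lambda^-+\kappa\sum_{j=1}^J\lambda_j=\frac t4+\alpha\xi'+\lambda^+.\tag{3.8}$$

Suppose that $\xi'\le32\delta$. By (3.7), $\kappa\sigma_j(\xi',\zeta')<s_*$, so $\lambda_j\ge\lambda_*$ for all $j$. The left side of (3.8) is then at least $Js_*\lambda_*/(64\delta)\ge3t/8$. On the other hand,

$$\alpha\xi'\le32\alpha\delta\le\frac t{16},\qquad\lambda^+\le\frac\mu{1-\xi'}\le2\mu=\frac{64\delta t}J<\frac t{16}.$$

So the right side is less than $3t/8$, a contradiction. Hence $\xi'>32\delta$, and $t\xi'/4>J\mu/4$. Since $\alpha\zeta_1\le\delta$, it follows that

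$$W_1(0,\zeta_1)=Q(\zeta_1)-\zeta'(\delta-\alpha\zeta_1)-\frac t4\xi'-\frac\alpha2(\xi'^2+\zeta'^2)<Q(\zeta_1)-\frac{J\mu}4.\tag{3.9}$$

Second, we bound $W_1$ from below on the segment $\zeta=\zeta_2$. Fix $\xi\in[0,1]$, and let $(\xi',\zeta')$ now be the response to $(\xi,\zeta_2)$. The left side of (3.2) for $W_1$, with $v=0$, is

$$R:=\xi-\frac\alpha2\xi^2+Q(\zeta_2)-W_1(\xi,\zeta_2).$$

Direct expansion gives

$$R=\zeta'(\delta+\xi-\alpha\zeta_2)+\xi'(4t-\alpha\xi)+\frac\alpha2(\xi'^2+\zeta'^2)\ge4t\xi'-\alpha\xi.\tag{3.10}$$

Consider the right side of (3.2). The two lower bounds contribute at most $\mu$ each, and the two upper bounds contribute nonpositive terms. The $j$th shared constraint contributes a positive term only if $\sigma_j(\xi',\zeta')>\sigma_j(0,0)$. In that case $\kappa\lambda_j\le\mu/(16\delta)$, so by (3.7) the term is at most $\mu\xi'/(16\delta)$. Summing and using (3.10), we obtain

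$$R\le2\mu+2t\xi'\le2\mu+\tfrac12(R+\alpha\xi).$$

Thus $R\le4\mu+\alpha\xi$. Since $\alpha\le1/64$, this yields

$$W_1(\xi,\zeta_2)\ge Q(\zeta_2)-4\mu\qquad\text{for all }\xi\in[0,1].\tag{3.11}$$

Finally, $Q(\zeta_1)-Q(\zeta_2)\le4\delta t=J\mu/8$. From (3.9) and (3.11),

$$W_1(\xi,\zeta_2)-W_1(0,\zeta_1)>\frac{J\mu}8-4\mu>0.$$

The minimum of $W_1$ over the compact set $P\cap\{\zeta\ge\zeta_2\}$ is therefore attained at a point with $\zeta>\zeta_2$. That point is a local minimizer on $P$. □

**Proposition 3.2** *Let $m\ge40$, let $\Gamma$ be a smoothing curve of size $\mu$, and let $m\mu/4\le\delta\le1/64$. There is $\kappa>0$ such that, whenever*

$$\alpha\ge\delta\qquad\text{or}\qquad0<\alpha\le2^{-15}m\mu/\delta^2,\tag{3.12}$$

*Problem (3.1) for $G(m,\delta,\kappa)$ has a local minimizer with $\|x\|\ge1/2$ and $V(x)\ge\delta/4$. If $\Gamma=\Gamma_\mu$, one may take $\kappa=1$.*

*Proof* Choose $\kappa$ as in Lemma 3.2. If $\alpha\ge\delta$, apply Lemma 3.1 with $\beta=\delta/4$, and combine $\eta=1$ with a global minimizer of $W_1$. Otherwise Lemma 3.2 applies, because $m/2\le J\le m$. We then combine its local minimizer with a global minimizer of $W_2$. In both cases (3.6) gives the bound on $V$. For the hyperbola, changing $\kappa$ only adds a constant to $B$, so $W$ does not depend on $\kappa$. □

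At these points one player can gain at least $\delta/4$ by moving unilaterally to $\eta=0$ or to $\zeta=0$. The loss of accuracy is therefore not caused by restricting attention to normalized equilibria.

We can now state the lower bound.

**Theorem 3.1** *Let $m\ge40$, and let $\Gamma$ be a smoothing curve of size $\mu$ with $m\mu\le1/32$.*

(i) *There is a game $G(m,\delta,\kappa)$ for which, for every $\alpha>0$, Problem (3.1) has a local minimizer whose $x$-part is at distance at least $1/2$ from the equilibrium and satisfies*
$$V(x)\ge\frac1{128}(m\mu)^{1/3}.$$

(ii) *For every $\alpha>0$ there is a game $G(m,\delta,\kappa)$ for which Problem (3.1) has a local minimizer with*
$$V(x)\ge10^{-3}\min\big\{1,\ \alpha+\sqrt{m\mu/\alpha}\big\}.$$

*Proof* (i) Put $\delta_0=(m\mu)^{1/3}/32$. From $m\mu\le1/32$ we get $m\mu/4\le\delta_0\le1/64$. Also $2^{-15}m\mu/\delta_0^2=\delta_0$. Thus (3.12) holds with $\delta=\delta_0$ for every $\alpha>0$.

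(ii) Put $M=\max\{\alpha,(\delta_0^3/\alpha)^{1/2}\}$ and $\delta=\min\{1/64,M\}$. Then $M\ge\delta_0$, so $\delta\ge\delta_0\ge m\mu/4$. Condition (3.12) holds because $\delta\le M$. Finally,

$$\alpha+\sqrt{m\mu/\alpha}\le(1+2^{15/2})M\le183M,$$

and Proposition 3.2 gives the claim. □

The smoothing of [6] attains these orders.

**Theorem 3.2** *Let $\Gamma=\Gamma_\mu$ and $\alpha>0$. Every stationary point $x$ of $W$, and in particular the $x$-part of every KKT point of (3.1), satisfies*

$$V(x)\le\alpha D^2+m\mu+\frac{(L+\alpha)D}2\sqrt{\frac{m\mu}\alpha}.\tag{3.13}$$

*Proof* Let $y=y(x)$. As in the descent methods of [9–11], we test stationarity in the direction $y-x$. By (3.4),

$$\langle\nabla_x\Psi(x,y),x-y\rangle\le\alpha\|x-y\|^2+(L+\alpha)D\|u\|.$$

The left side is at least $\Psi(x,y)$, because $\Psi(\cdot,y)$ is convex and $\Psi(y,y)=0$. Hence $W(x)\le\alpha D^2/2+(L+\alpha)D\|u\|$. Now apply (3.3) and (3.5). □

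Let $E_m(\alpha,\mu)$ be the supremum of $V(x)$ over the KKT points of (3.1) with $\Gamma=\Gamma_\mu$, and over all games with $m$ constraints that satisfy Assumption 2.1 with $D=4$ and $L=1$.

**Corollary 3.1** *Let $m\ge40$ and $m\mu\le1/32$. If $r:=\alpha+\sqrt{m\mu/\alpha}\le1$, then $10^{-3}r\le E_m(\alpha,\mu)\le17r$. Moreover,*

$$\frac1{128}(m\mu)^{1/3}\le\inf_{\alpha>0}E_m(\alpha,\mu)\le21(m\mu)^{1/3}.$$

*Proof* The local minimizers of Theorem 3.1 are KKT points, which gives the lower bounds. If $m\mu\le\alpha\le1$, then (3.13) gives $E_m(\alpha,\mu)\le17\alpha+4\sqrt{m\mu/\alpha}$. This applies when $r\le1$, and also when $\alpha=(m\mu)^{1/3}$. □

In the next result the game is fixed along the sequence.

**Corollary 3.2** *Let $\alpha_k>0$ and $\mu_k\to0^+$, and consider (3.1) with $\alpha=\alpha_k$ and $\Gamma=\Gamma_{\mu_k}$. The following statements are equivalent.*

(a) *$\alpha_k\to0$ and $\mu_k/\alpha_k\to0$.*

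(b) *For every game satisfying Assumption 2.1 and every sequence of KKT points $(x^k,y^k,\lambda^k)$, all accumulation points of $\{x^k\}$ are normalized Nash equilibria.*

(c) *For every game $G(40,\delta,1)$ and every sequence of local minimizers, $x^k$ converges to the equilibrium.*

*Proof* Theorem 3.2 and the continuity of $V$ show that (a) implies (b). Statement (b) implies (c) by the LICQ, the compactness of $X$ and the uniqueness of the equilibrium.

Suppose that (a) fails. Then $\alpha_k$ or $\mu_k/\alpha_k$ is bounded away from zero along a subsequence. For a sufficiently small fixed $\delta$, condition (3.12) with $m=40$ holds along that subsequence. Also $10\mu_k\le\delta$ for large $k$. Proposition 3.2 gives local minimizers with $\|x^k\|\ge1/2$ for infinitely many $k$. Taking global minimizers at the other indices shows that (c) fails. □

## 4 Fixed strategy sets and examples

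The polygon in Theorem 3.1 varies with $\mu$. We now fix the strategy set and decide when the cube root persists. In this section $\Gamma=\Gamma_\mu$.

Let

$$Y=\{y\in\Re^d\mid\langle a_i,y\rangle\le b_i,\ i=1,\dots,q\}$$

be a full-dimensional polytope with one inequality for each facet. Put $X=Y\times[0,1]$, so that $m=q+2$, and let $D$ be the diameter of $X$. We consider the zero-sum games in which player 1 chooses $\xi\in Y$, player 2 chooses $\zeta\in[0,1]$, and

$$\theta^1=-\theta^2=\langle c,\xi\rangle+\zeta\big(\beta-\langle e,\xi\rangle\big),\qquad\|c\|\le1,\quad\|e\|\le1,\quad\beta\in\Re.\tag{4.1}$$

Up to additive constants, this class is invariant under translations of $Y$. The barrier of a polytope has a positive definite Hessian. Proposition 3.1 therefore remains valid for $\alpha=0$, and we allow this value. Define

$$E_Y(\mu):=\inf_{\alpha\ge0}\ \sup\{V(x)\mid x\text{ is a local minimizer of }W\text{ for a game (4.1)}\}.$$

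Let $B_Y$ be the logarithmic barrier of $Y$. For $\rho\ge0$ and $y\in\operatorname{int}Y$, put

$$T_\rho(y):=y+\big(\rho I+\nabla^2B_Y(y)\big)^{-1}\nabla B_Y(y).$$

The point $T_0(y)$ is obtained by extrapolating the tangent of the central path through $y$ to barrier parameter zero. The relevant condition on $Y$ is

$$T_\rho(\operatorname{int}Y)\subseteq Y\quad\text{for some }\rho\ge0.\tag{T}$$

If $A$ is the matrix with rows $a_i^T/s_i(y)$, then $\nabla B_Y=A^T\mathbf 1$ and $\nabla^2B_Y=A^TA$. For $\rho>0$ it follows that

$$\left(\frac{s_i(T_\rho(y))}{s_i(y)}\right)_i=\mathbf 1-A(\rho I+A^TA)^{-1}A^T\mathbf 1=\rho(\rho I+AA^T)^{-1}\mathbf 1.\tag{4.2}$$

Two facets are *adjacent* if they meet in a face of dimension $d-2$.

**Lemma 4.1** *If $d=1$, or if $\langle a_i,a_j\rangle\le0$ for all adjacent facets, then $T_\rho(\operatorname{int}Y)\subseteq Y$ for every $\rho\ge0$.*

*Proof* We first recall why $\langle a_i,a_j\rangle\le0$ holds for all $i\ne j$, a classical fact about non-obtuse polytopes (cf. [18]). It is clear for $d=1$. For $d\ge2$, the facet $F_i$ is cut out of its hyperplane by the inequalities of its adjacent facets. Take $y\in F_j\setminus F_i$, and let $y+ta_i$, $t>0$, be its projection onto that hyperplane. The projection satisfies those inequalities, so it lies in $F_i\subseteq Y$. The $j$th inequality now gives $\langle a_i,a_j\rangle\le0$.

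For $\rho>0$, the matrix $\rho I+AA^T$ is thus symmetric positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse [19], and (4.2) gives $T_\rho(y)\in Y$. The case $\rho=0$ follows by continuity. □

For $\tau\in\Re^d$, let $p_\rho(\tau)$ maximize $\langle\tau,y\rangle-\frac\rho2\|y\|^2-B_Y(y)$, and put

$$\omega_\rho(\tau):=\langle\tau,p_\rho(\tau)\rangle-\frac\rho2\|p_\rho(\tau)\|^2.$$

The point $p=p_\rho(\tau)$ is characterized by $\tau=\rho p+\nabla B_Y(p)$. Hence $p_\rho$ maps $\Re^d$ onto $\operatorname{int}Y$. By the implicit function theorem, $\omega_\rho(\tau)$ is continuous in $(\rho,\tau)$, and

$$\nabla\omega_\rho(\tau)=T_\rho(p),\qquad\rho\|T_\rho(p)-p\|^2\le q/4.\tag{4.3}$$

The inequality is proved exactly as (3.5).

**Lemma 4.2** *Suppose that (T) fails. There are constants $\gamma,\Delta\in(0,1]$ and $C\ge1$, depending only on $Y$, with the following property. For every $\rho\ge0$, after a suitable vertex of $Y$ is translated to the origin, there are a unit vector $e$, a vector $\tau$ and a number $\sigma>0$ such that*

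$$\langle e,\xi\rangle\le-\gamma\|\xi\|\ \text{ on }Y,\qquad\omega_\rho(\tau+\sigma e)-\omega_\rho(\tau)\ge\Delta,\qquad\max\{\|\tau\|,\sigma\}\le C\sqrt{1+\rho}.$$

*Proof* First, fix $\rho_0\ge0$ and choose $y$ with $T_{\rho_0}(y)\notin Y$. The unit vectors $e$ with $\langle e,T_{\rho_0}(y)\rangle>\max_Y\langle e,\cdot\rangle$ form a nonempty open subset of the sphere. For one of them, the maximum is attained only at a vertex. Translate this vertex to the origin. Then $\langle e,\xi\rangle\le-\gamma\|\xi\|$ on $Y$ for some $\gamma>0$.

Choose $\tau$ with $p_{\rho_0}(\tau)=y$. By (4.3), $\omega_{\rho_0}(\tau+\sigma e)>\omega_{\rho_0}(\tau)$ for a small $\sigma>0$. By continuity, the same data give an increment bounded away from zero for $\rho$ near $\rho_0$. A finite covering now gives uniform constants on any compact interval of values of $\rho$.

It remains to treat large $\rho$. By Lemma 4.1, $d\ge2$ and there are adjacent facets, say $F_1$ and $F_2$, with $\langle a_1,a_2\rangle>0$. Translate a vertex of $F_1\cap F_2$ to the origin. Let $\mathcal I$ index the facets through it, and put

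$$K=\{y\mid\langle a_i,y\rangle\le0,\ i\in\mathcal I\}.$$

Let $B_K$ be the barrier of this pointed cone. Define $T^K$, $p^K$ and $\omega^K$ as above, with $B_K$ in place of $B_Y$ and with $\rho=1$.

Take $y^\circ$ in the relative interior of $F_1\cap F_2$, so that $s_i(y^\circ)>0$ for $i\ne1,2$. Choose $w$ with $s_1(w)=t>0$ and $s_2(w)=1$. For large $R$, the point $y=Ry^\circ+w$ lies in $\operatorname{int}K$. As $R\to\infty$, the terms with $i\ne1,2$ in $\nabla B_K(y)$ and $\nabla^2B_K(y)$ tend to zero. By (4.2) for two constraints, the limit of $s_1(T^K(y))$ has the sign of

$$1+\|a_2\|^2-\langle a_1,a_2\rangle/t.$$

This is negative for small $t$. Hence $T^K(y)\notin K$ for some $y\in\operatorname{int}K$.

Since $K$ is pointed, there is a unit vector $e$ in the interior of its polar cone with $\langle e,T^K(y)\rangle>0$. Then $\langle e,\xi\rangle\le-\gamma\|\xi\|$ on $K\supseteq Y$ for some $\gamma>0$. As before, there are $\tau_*$ and $\sigma_*>0$ with $\omega^K(\tau_*+\sigma_*e)>\omega^K(\tau_*)$.

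We claim that $\omega_\rho(\sqrt\rho\,\tau)\to\omega^K(\tau)$ as $\rho\to\infty$, for each fixed $\tau$. Put $p=p_\rho(\sqrt\rho\,\tau)$ and $v=\sqrt\rho\,p$. We have

$$-\langle\nabla B_Y(p),p\rangle=\sum_i\frac{s_i(p)-s_i(0)}{s_i(p)}\le q.$$

Multiplying the equation for $p$ by $p$ therefore gives $\|v\|^2\le\|\tau\|\|v\|+q$. So $v$ is bounded and $p\to0$. The same equation can be written as

$$\tau=v+\nabla B_K(v)+\rho^{-1/2}\sum_{i\notin\mathcal I}\frac{a_i}{s_i(p)}.$$

Its last term tends to zero, whence $v\to p^K(\tau)$. Since $\omega_\rho(\sqrt\rho\,\tau)=\langle\tau,v\rangle-\|v\|^2/2$, the claim follows. For all large $\rho$ we may therefore take $\tau=\sqrt\rho\,\tau_*$ and $\sigma=\sqrt\rho\,\sigma_*$. □

**Theorem 4.1** *As $\mu\to0^+$, the following alternative holds, with constants depending on $Y$.*

(i) *If (T) holds, then $E_Y(\mu)=O(\mu)$.*

(ii) *If (T) fails, then $E_Y(\mu)=\Theta(\mu^{1/3})$.*

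*Proof* (i) Take $\rho$ from (T) and put $\alpha=\rho\mu$. Let $x$ be stationary for $W$. Put $y=y(x)$ and $\tilde y=y+u$, with $u$ as in (3.4). Since $\Psi$ is affine in $y$, the point $\tilde y$ is obtained by applying $T_\rho$ in each factor of $Y\times[0,1]$. By (T) and Lemma 4.1, $\tilde y\in X$.

Formula (3.4) becomes $\nabla W(x)=\nabla_x\Psi_\alpha(x,\tilde y)$. Testing stationarity with $\tilde y$ gives $\Psi(x,\tilde y)\le\alpha\|x-\tilde y\|^2$, so $\Psi_\alpha(x,\tilde y)\le\alpha D^2/2$. Also

$$\Psi_\alpha(x,\tilde y)-W(x)=\langle u,Hu\rangle-\frac\alpha2\|u\|^2\ge0.$$

By (3.3), $V(x)\le(\rho D^2+m)\mu$.

(ii) The upper bound follows from Theorem 3.2 with $\alpha=\mu^{1/3}$. For the lower bound, put $\delta=\Delta\mu^{1/3}/(2C)$, with the constants of Lemma 4.2. If $\alpha\ge\delta/2$, take $c=e=0$ and $\beta=\delta/8$ in (4.1). Lemma 3.1, applied to $\eta=1-\zeta$, gives a local minimizer with $V=\delta/8$.

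Suppose now that $0\le\alpha<\delta/2$, and apply Lemma 4.2 with $\rho=\alpha/\mu$. For small $\mu$ we have $\sqrt{1+\rho}\le\mu^{-1/3}$. Hence, for all $\mu$ below a threshold depending only on $Y$,

$$\delta\sigma\le\frac\Delta2,\qquad\mu\sigma\le\frac12,\qquad\frac\mu\delta\le\frac\Delta{12},\qquad\mu\|\tau\|+2\alpha D+\sqrt{q\alpha\mu}\le\gamma.\tag{4.4}$$

Take the game (4.1) with this $e$, with $\beta=\delta$, and with $c=-\mu\tau$. Its function $W$ is

$$W(\xi,\zeta)=U(\xi,\zeta)-\delta\zeta-\mu\langle\tau,\xi\rangle-\frac\alpha2\|\xi\|^2+\mu\,\omega_\rho\Big(\tau+\frac\zeta\mu e+\rho\xi\Big),$$

where

$$U(\xi,\zeta)=\zeta'\big(\delta-\langle e,\xi\rangle\big)-\frac\alpha2(\zeta'-\zeta)^2$$

and $\zeta'\in(0,1)$ is the smoothed response of player 2.

Inequality (3.2) for the interval, with $v=1$, gives

$$U(\xi,\zeta)\ge U_0+\gamma\|\xi\|,\qquad U_0:=\delta-\frac\alpha2-\mu.$$

By (4.3), deleting $\rho\xi$ from the argument of $\omega_\rho$ changes the last term of $W$ by at most $(\alpha D+\frac12\sqrt{q\alpha\mu})\|\xi\|$. Together with (4.4), this gives, for every $\xi\in Y$,

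$$W(\xi,\mu\sigma)\ge U_0-\delta\mu\sigma+\mu\omega_\rho(\tau+\sigma e)\ge U_0+\mu\omega_\rho(\tau)+\frac{\mu\Delta}2.\tag{4.5}$$

At $(\xi,\zeta)=(0,0)$, the slack $s=1-\zeta'$ satisfies

$$\frac\mu s=\delta-\alpha\zeta'+\frac\mu{\zeta'}\ge\frac\delta2.$$

So $s\le2\mu/\delta\le1/6$. Substituting the equation for $s$ into $U$, we find

$$U(0,0)=U_0+\frac{\mu s}{1-s}+\frac\alpha2s^2\le U_0+\frac{5\mu^2}\delta<U_0+\frac{\mu\Delta}2.$$

Thus $W(0,0)$ is smaller than the right side of (4.5). A minimizer of $W$ over $Y\times[0,\mu\sigma]$ must have $\zeta<\mu\sigma\le1/2$, and it is a local minimizer on $X$. By moving to $\zeta=1$, player 2 gains $(1-\zeta)(\delta-\langle e,\xi\rangle)\ge\delta/2$.

The two cases together give $E_Y(\mu)\ge\delta/8$ for all small $\mu$. □

**Example 4.1** Boxes, the simplices $\{y\ge0\mid\sum_jy_j\le r\}$ with $r>0$, and their Cartesian products satisfy the hypothesis of Lemma 4.1. The map $T_0$ commutes with invertible affine maps. Hence $E_Y(\mu)=O(\mu)$ for every invertible affine image of a product of simplices.

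**Example 4.2** Add one capacity constraint to the unit cube:

$$Y=\Big\{y\in[0,1]^d\ \Big|\ \sum_jy_j\le r\Big\},\qquad1<r<d,\quad r\text{ not an integer}.$$

We show that (T) fails. Fix $\rho\ge0$. Let $v$ be the vertex whose first $\lfloor r\rfloor$ coordinates are one and whose other coordinates are zero. Let $y$ be the point at which the $d$ bounds active at $v$ all have slack $t$, and let $t\to0^+$.

Since $\nabla^2B_Y(y)\succeq t^{-2}I$ and $\|\nabla B_Y(y)\|=O(1/t)$, the vector $u=T_\rho(y)-y$ is $O(t)$. The equation defining $u$ can be written as

$$\rho u=\sum_i\pi_ia_i,\qquad\pi_i=\frac{s_i(T_\rho(y))}{s_i(y)^2}.$$

For each constraint that is inactive at $v$, we have $\pi_i\to1/s_i(v)$. The first coordinate of the equation shows that the coefficient $\pi_i$ of the constraint $y_1\le1$ tends to

$$1-\frac1{r-\lfloor r\rfloor}<0.$$

So $T_\rho(y)\notin Y$ for small $t$. By Theorem 4.1, $E_Y(\mu)=\Theta(\mu^{1/3})$. For $d=2$, these games have three variables and seven constraints.

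The coordinates of $\xi$ may also be assigned to $d$ separate players, each with cost $\theta^1$. This leaves $\Psi$ unchanged, because $\theta^1$ is affine in $\xi$. The capacity constraint is then the only shared constraint of the game.

## 5 Remarks

Under Assumption 2.1, the stationarity conclusions of [6] can be strengthened to convergence to equilibria, provided that $\alpha_k\to0$ and $\epsilon_k/\alpha_k\to0$. Both conditions are necessary for a guarantee on the whole class. In the range of Corollary 3.1, the best uniform accuracy has order $(m\epsilon)^{1/3}$. Neither local optimality nor another smoothing curve of the same size improves this order. We end with three comments on the scope of these results.

(i) The lower bound concerns methods that smooth the constraints and keep the objective $\Psi_\alpha$. It can be avoided by changing the objective to $\Psi_\alpha(x,y)-\mu B(y)$, in the spirit of Nesterov's smoothing of maximum functions [20]. With $\Gamma=\Gamma_\mu$, the gradient of the reduced objective is then $\nabla_x\Psi_\alpha(x,y(x))$. The proof of Theorem 3.2 applies without the term in $u$, and gives $V(x)\le\alpha D^2+m\mu$ at every stationary point.

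(ii) The cube-root bounds are worst-case statements in which the payoffs depend on $\epsilon$. They do not identify the best exponent for one fixed game, which remains to be determined.

(iii) Our results describe what the optimality conditions of the smoothed problems can certify. Whether a particular nonlinear programming solver reaches the inaccurate local minimizers depends on its starting points and steps, and is a separate question.
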